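# Infinite horizon control problems for semilinear parabolic equations with infinitely many local solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal stabilization to zero of a parabolic equation with an autonomous cubic nonlinearity, local control, local observation, and quadratic cost. We exhibit open sets of data for which this problem has infinitely many local solutions, with unbounded costs. For generic initial states in these sets, all the solutions constructed satisfy the second-order sufficient condition. The data lie near a bifurcation from a multiple eigenvalue, and the measure of the observation set is small compared with the Tikhonov parameter. The result covers the Allen–Cahn equation in a disc, under one explicit condition on the control region. In every smooth simply connected planar domain, a small control region and suitable space-dependent coefficients give at least $e^{cT}$ local solutions on large horizons $T$. We also consider the stabilization, by weak controls, of a steady state whose rotations form an isolated circle of steady states. There the feasible set has infinitely many components, and generic targets yield infinitely many local solutions.

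## 1. Introduction

Optimality conditions and error estimates for nonconvex control problems are statements about a local solution, and descent methods guarantee nothing more. It therefore matters how many local solutions there are and how far from optimal they can be. We study this question for the infinite horizon problem of Casas and Kunisch [7]. The state equation is

$$
\begin{cases}\partial_t y-\Delta y+f(x,y)=u\chi_\omega&\text{in }Q=\Omega\times(0,\infty),\\ \partial_n y=0\ \text{ on }\partial\Omega\times(0,\infty),\quad y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a smooth bounded domain, $\omega\subset\Omega$ is open and nonempty, and

$$f(x,y)=c_3(x)y^3+c_2(x)y^2+c_1(x)y,\qquad c_i\in L^\infty(\Omega),\quad \operatorname{ess\,inf}c_3>0 .$$

For a nonempty open set $\omega_s\subset\Omega$ and $\nu>0$, the control problem is

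$$
\text{(P)}\qquad\min_{(y,u)\in\mathcal A_{ad}}J(y,u)=\frac12\int_0^\infty\|y-y_d\|^2_{L^2(\omega_s)}\,dt+\frac\nu2\int_0^\infty\|u\|^2_{L^2(\omega)}\,dt .
$$

The set $\mathcal A_{ad}$ consists of the solutions of (1.1) with $y\in L^2(Q)\cap L^\infty(Q)$, $u\in L^2(0,\infty;L^2(\omega))$, and $u(t)\in K_{ad}$ a.e. We suppose that $K_{ad}$ is closed, convex, and bounded in $L^2(\omega)$, and that it contains $\{v:\|v\|_{L^\infty(\omega)}\le\gamma\}$ for some $\gamma>0$. This includes the ball and box constraints of [7]. Except in Section 7, we take $y_d=0$.

As in [7], a local solution minimizes $J$ on a neighborhood in $\mathcal A_{ad}$ for the $L^2\times L^2$ norm. Replacing $(0,\infty)$ by $(0,T)$ defines problem $(\mathrm P_T)$.

Our main result, Theorem 3.1, gives infinitely many local solutions with unbounded costs under three kinds of hypotheses.

- The linearization at zero is close to an operator on whose kernel the cubic term has circles of minimizing directions.
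- The control region favors one of these directions, and $y_0$ is close to a small multiple of it.
- The ratio $|\omega_s|/\nu$ is small.

The conditions are open in $(c_1,c_2,c_3,y_0,\nu)$, so no exact symmetry is needed. For generic $y_0$ in the admissible ball, all these local solutions satisfy the sufficient condition of [7]. Hence no first- or second-order test can discard them. The theorem is perturbative, and it says nothing about one space dimension, where kernels are simple.

The mechanism is the following. The uncontrolled equation has closed curves of approximate steady states, and a very small control can carry the state around them any number of times. To reach zero, the control must then work against the gradient flow. This is expensive, and because the control is local it is cheapest along one axis. A trajectory that winds before it leaves cannot be unwound without first raising the cost.

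The main difficulty is to obtain all winding classes for the same data, although the cost of a long winding exceeds any fixed barrier. We overcome it by comparisons that are local in time.

We now turn to earlier work. The second-order theory and the finite horizon approximation of an individual local solution are developed in [6, 7, 8]. Small initial states are treated in [15], and the receding horizon analysis of [3] uses global solutions of the subproblems. Nonuniqueness for semilinear control problems was proved in [17] and [9] by choosing suitable targets. For the inverted pendulum, multiple locally optimal trajectories were computed in [16]. We are not aware of an earlier proof of infinite, or exponential, multiplicity for a parabolic stabilization problem.

Several ideas are borrowed. Minimization in homotopy classes is classical; see [14, 18] for related uses. The time reversal identity behind (3.5) is familiar from large deviations [13], and slow motion along steady states is the method of [10]. The truncation of $f$ follows [7]. Uniqueness for the Cauchy problem of a forward-backward system was used to obtain nondegeneracy in [5]. The generic existence argument of Section 7 is in the spirit of [4].

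Section 2 contains the assumptions and a rescaled problem. The local solutions are constructed in Section 3, and the second-order condition is verified in Section 4. Finite horizons are treated in Section 5, and the assumptions are checked in Section 6. Section 7 gives a multiplicity result that does not require closeness to a bifurcation.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$, controls being extended by zero. All equations carry homogeneous Neumann conditions. We set

$$H^2_N=\{y\in H^2(\Omega):\partial_ny=0\},\qquad \mathcal Y(a,a')=H^1(a,a';L^2(\Omega))\cap L^2(a,a';H^2_N),$$

and include the supremum of the $H^1(\Omega)$ norm in the norm of $\mathcal Y(a,a')$. The space $\mathcal Y=\mathcal Y(0,\infty)$ embeds in $L^q(Q)$ for $2\le q\le6$. Its elements tend to zero in $H^1(\Omega)$ at infinity.

## 2. Assumptions and auxiliary results

Fix $V,b\in L^\infty(\Omega)$ with $\operatorname{ess\,inf}b>0$. Let $L=-\Delta+V$ on $H^2_N$, and let $X=\ker L$. Denote by $\mathbb S$ the unit sphere of $X$, by $P$ the orthogonal projection onto $X$, and put $P^\perp=1-P$.

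*Assumption.*

**(A1)** We have $\int_\Omega bz^4dx\ge1$ on $\mathbb S$. The set $\mathcal C$ where equality holds is a connected union of finitely many great circles.

**(A2)** The function $z\mapsto\int_\omega z^2dx$ attains its maximum $g_1$ on $\mathbb S$ only at two points $\pm z_0$, and $z_0\in\mathcal C$.

Given a small $\eta>0$, we call the data *$\eta$-admissible* if $y_0\in H^2_N$ and, for some $\varepsilon\in(0,\eta]$,

$$\|c_3-b\|_\infty+\|c_2\|_\infty+\|c_1-V+\varepsilon^2\|_\infty<\varepsilon^4,\qquad\|y_0-\varepsilon z_0\|_{H^2}<\varepsilon^3,\tag{2.1}$$

$$\varepsilon^2<\nu,\qquad|\omega_s|<\eta^4\nu\varepsilon^4 .\tag{2.2}$$

Condition (2.2) allows any $\nu$ if $\varepsilon$ and $\omega_s$ are small. It allows any $\omega_s$ if $\nu$ is large.

In Sections 2–5 we assume (A1), (A2), and $\eta$-admissibility. Constants $C$ depend only on $\Omega,\omega,V,b$. Constants $C_*$ may depend on all the data, but not on the horizon or on the homotopy classes introduced below. The symbol $o(1)$ refers to $\eta\to0$, uniformly in everything else.

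We use two linear results. The first is from [11, 12]. Given a nonempty open set $\mathcal O\subset\Omega$ and a bound for $\|c\|_\infty$, there is a constant $K$ such that

$$\|\xi(1)\|^2\le K\int_0^1\big(\|\xi\|^2_{L^2(\mathcal O)}+\|\partial_t\xi-\Delta\xi+c\xi\|^2\big)dt.\tag{2.3}$$

Moreover, for the equation $\partial_t\xi-\Delta\xi+c\xi=w\chi_{\mathcal O}$, every $\xi_0\in L^2(\Omega)$ is driven to zero at time $1$ by a control with $\|w\|_\infty\le K\|\xi_0\|$.

The second follows from the maximum principle and the bound $\|e^{t\Delta}\|_{L^2\to L^\infty}\le C(1+t^{-3/4})$. For $c\ge1$, $T\le\infty$, and $5\le q\le\infty$,

$$\|\xi\|_{L^\infty(\Omega\times(0,T))}\le\|\xi(0)\|_\infty+C\|\partial_t\xi-\Delta\xi+c\xi\|_{L^q(0,T;L^2(\Omega))}.\tag{2.4}$$

**Lemma 2.1** (cf. [7, Lemma 3.2]). *If feasible pairs of* (P) *or of* $(\mathrm P_T)$ *converge in $L^2\times L^2$ to a feasible pair, then the states converge uniformly.*

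*Proof.* Choose $\Lambda$ with $\partial_yf\ge1-\Lambda$. The difference $d$ of two states satisfies $\partial_td-\Delta d+cd=\Lambda d+(u-\bar u)\chi_\omega$, with $c\ge1$ and $d(0)=0$. The right-hand side tends to zero in $L^2(L^2)$. It is bounded in $L^\infty(L^2)$ by the energy estimate and the boundedness of $K_{ad}$. Now use (2.4) with $q=5$. ∎

Next we rescale the problem. Put

$$h=\varepsilon^2,\quad s=ht,\quad y=\varepsilon Y,\quad u=\varepsilon^3v,\quad Y_0=y_0/\varepsilon,\quad\kappa=1/(\nu h^2).$$

Let $M=1+\max\{\|z\|_\infty:z\in X,\ \|z\|\le2\}$. Fix a smooth odd function $\theta$ that equals $Y^3$ on $[-M,M]$, is convex on $[0,\infty)$, and is affine near infinity. Fix also $\theta_0\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-M,M]$. Define

$$N(Y)=b\theta(Y)-Y+\theta_0(Y)\big[(c_3-b)Y^3+\varepsilon^{-1}c_2Y^2+h^{-1}(c_1-V+h)Y\big].$$

The last term has Lipschitz constant at most $Ch$. The derivatives $N',N'',N'''$ with respect to $Y$ are bounded by $C$. As long as $|Y|\le M$, equation (1.1) is equivalent to

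$$\dot Y+E'(Y)=v\chi_\omega,\qquad E'(Y)=h^{-1}LY+N(Y).\tag{2.5}$$

Here $E$ is the energy with this $L^2$ gradient and $E(0)=0$.

A *trajectory* is a solution $(Y,v)$ of (2.5) with initial value in $H^1(\Omega)$ and $v\in L^2$, without any bound on $|Y|$. We always write

$$z=PY,\qquad D=\|\dot Y\|^2+\|E'(Y)\|^2,\qquad I=\int\big(\|v\|^2+\kappa\|Y\|^2_{L^2(\omega_s)}\big)ds .$$

We call $I$ the cost; it equals $2\kappa J$. From (2.5) and (2.2) we get

$$\int_a^{a'}\|v\|^2ds=\int_a^{a'}D\,ds+2E(Y(a'))-2E(Y(a)),\qquad \|v\|^2\le 2D,\tag{2.6}$$

$$h\le\eta^2,\qquad\kappa\|Y\|^2_{L^2(\omega_s)}\le\eta^4\|Y\|_\infty^2,\qquad\|\kappa Y\chi_{\omega_s}\|\le h^{-3/2}\|Y\|_\infty.\tag{2.7}$$

On $X$ we define the potential $\Psi$ by $\Psi(0)=0$ and $\nabla\Psi(z)=P(b\theta(z))-z$. For $\|z\|\le2$ it equals $\frac14\int_\Omega bz^4-\frac12\|z\|^2$. Using (A1) and the monotonicity of $\theta(Y)/Y$ in $|Y|$, we find that

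$$
\begin{gathered}
\Psi\ge-\tfrac14\ \text{ with equality exactly on }\mathcal C,\qquad\nabla\Psi(\tau z_0)=(\tau^3-\tau)z_0\ \text{ for }|\tau|\le2,\\
\Psi(z)\ge\tfrac12\|z\|^2\ \text{ and }\ (\nabla\Psi(z),z)\ge3\|z\|^2\quad\text{for }\|z\|\ge2 .
\end{gathered}\tag{2.8}
$$

For $z\in X$, the contraction principle gives a unique $w_h(z)\in X^\perp$ with $w_h=-hL^{-1}P^\perp N(z+w_h)$. The function $\Psi_h(z)=E(z+w_h(z))$ has gradient $PN(z+w_h(z))$. Every $Y\in H^2_N$ satisfies $P^\perp Y=hL^{-1}P^\perp(E'(Y)-N(Y))$. Subtracting the two equations gives $\|P^\perp Y-w_h(z)\|_{H^2}\le Ch\|E'(Y)\|$. Consequently

$$
\begin{gathered}
\|P^\perp Y\|_{H^2}\le Ch(\|E'(Y)\|+\|z\|),\qquad\|PE'(Y)-\nabla\Psi_h(z)\|\le Ch\|E'(Y)\|,\\
\|\nabla\Psi_h(z)-\nabla\Psi(z)\|\le Ch\|z\|,\qquad|\Psi_h(z)-\Psi(z)|\le Ch\|z\|^2 .
\end{gathered}\tag{2.9}
$$

Finally, let $Gz=P(z\chi_\omega)$ for $z\in X$. Applying (2.3) to elements of $X$ shows that $G$ is positive definite. Put $|p|_*^2=(G^{-1}p,p)$, and let $\Pi$ be the projection of $X$ onto $z_0^\perp$. The Schwarz inequality and (A2) give

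$$|P(v\chi_\omega)|_*\le\|v\|,\qquad|p|_*^2\ge g_1^{-1}\|p\|^2+C^{-1}\|\Pi p\|^2,\qquad|z_0|_*^2=g_1^{-1}.\tag{2.10}$$

**Lemma 2.2.** *Every trajectory on $(a,a')$, $a'\le\infty$, satisfies $\|Y\|^2_{\mathcal Y(a,a')}\le C_*(\|Y(a)\|^2_{H^1}+I)$.*

*Proof.* In the time $t$, the function $Y$ solves a linear equation with the bounded potential $V+hN(Y)/Y$. Apply (2.3) with $\mathcal O=\omega_s$ on all intervals of unit length and integrate. On the first such interval use the energy estimate. This bounds $Y$ in $L^2(L^2)$, and maximal regularity for $\partial_t-\Delta+1$ gives the claim. ∎

**Lemma 2.3.** *Let $(\hat Y,\hat v)$ be a trajectory on $[a,a+h]$, let $Y_a\in H^1(\Omega)$, and put $d_0=Y_a-\hat Y(a)$. There is a trajectory with $Y(a)=Y_a$ and $Y(a+h)=\hat Y(a+h)$ such that*

$$\|v-\hat v\|_\infty\le Ch^{-1}\|d_0\|,\qquad\sup_s\|Y(s)-\hat Y(s)\|_{L^q}\le C\|d_0\|_{L^q}\quad(q=2,\infty).$$

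*Proof.* In the time $t$, the difference $d=Y-\hat Y$ must solve $\partial_td-\Delta d+c[d]d=h(v-\hat v)\chi_\omega$. The potential $c[d]=V+h\int_0^1N'(\hat Y+\tau d)d\tau$ is bounded by $C$.

To each $d\in L^2$ assign the set of states of the linear equation with potential $c[d]$ that go from $d_0$ to zero with a control bounded by $K\|d_0\|$. This map has nonempty convex values, closed graph, and relatively compact range. Kakutani's theorem gives a fixed point. The estimates follow from the linear equation. ∎

**Lemma 2.4.** *Let $\zeta:[a,a']\to X$ satisfy $\|\zeta\|\le2$ and $\|\dot\zeta\|\le1$. There is a trajectory with*

$$PY=\zeta,\qquad\|Y-\zeta\|_\infty\le Ch,\qquad\|v\|\le|\dot\zeta+\nabla\Psi(\zeta)|_*+Ch\quad\text{a.e.}$$

*Proof.* Extend $\zeta$ by constants to $\mathbb R$. Put $Y=\zeta+w$ with $w\in X^\perp$, and let $v$ be the restriction to $\omega$ of $G^{-1}[\dot\zeta+PN(\zeta+w)]$. Then the $X$ component of (2.5) holds. It remains to solve

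$$\dot w+h^{-1}Lw=P^\perp[v\chi_\omega-N(\zeta+w)].$$

On $X^\perp$ the self-adjoint operator $L$ is invertible. Hence $\partial_s+h^{-1}L$ has an inverse of norm at most $Ch$ on $L^\infty(\mathbb R;X^\perp)$. The contraction principle gives a solution with $\|w(s)\|\le Ch$. Smoothing as in (2.4), in the time $t$, gives $\|w\|_\infty\le Ch$. The bound on $v$ follows because $\|G^{-1}p\|_{L^2(\omega)}=|p|_*$. ∎

## 3. Existence of infinitely many local solutions for (P)

The fundamental group $\pi_1(\mathcal C,z_0)$ is a nontrivial free group. For $\alpha$ in this group, let $|\alpha|$ be the length of a shortest loop representing it.

**Theorem 3.1.** *Assume* (A1) *and* (A2). *There exists $\eta>0$, depending only on $\Omega,\omega,V,b,\gamma$, with the following property. For all $\eta$-admissible data,* (P) *has pairwise distinct local solutions $(y_\alpha,u_\alpha)$, $\alpha\in\pi_1(\mathcal C,z_0)$, such that*

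$$\|y_\alpha\|_\infty\le C\varepsilon,\qquad\|u_\alpha\|_\infty\le C\varepsilon^2\le\gamma/2,\qquad C_*^{-1}(1+|\alpha|)\le J(y_\alpha,u_\alpha)\le C_*(1+|\alpha|).$$

We first define the classes in which we minimize. Fix $\rho\in(0,\frac12)$ such that $(\nabla\Psi(z),z)\le-\frac12\|z\|^2$ for $\|z\|\le\rho$.

Choose a compact neighborhood $\mathcal U$ of the graph $\mathcal C$ in $\mathbb S$ with a continuous retraction $r:\mathcal U\to\mathcal C$. The polynomial $\int bz^4$ has finitely many critical values on $\mathbb S$. We may therefore assume that it has no critical point in $\mathcal U\setminus\mathcal C$. Put

$$U=\{z\in X:\|z\|\ge\rho,\ z/\|z\|\in\mathcal U\},\qquad r(z)=r(z/\|z\|).$$

Then $\mathcal C$ is the set of all critical points of $\Psi$ in $U$.

The map $r$ is uniformly continuous on $U$, and paths of small diameter in $\mathcal C$ lie in trees. By subdivision we obtain the following fact, where homotopies keep the endpoints fixed:

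$$\text{if a path in }U\text{ has length }l,\text{ its image under }r\text{ is homotopic to a path of length }\le C(1+l).\tag{3.1}$$

Let $B\subset\mathcal U$ be a small closed spherical cap centered at $z_0$. Consider a continuous path $z$ with $z(0)/\|z(0)\|\in B$. It is *of type $\alpha$* if there is a time $s_*$ such that:

- $z([0,s_*])\subset U$ and $z(s_*)\in\rho B$;
- the path $z/\|z\|$ on $[0,s_*]$, completed inside $B$ to a loop at $z_0$, is mapped by $r$ into the class $\alpha$.

We denote by $\mathcal K_\alpha$ the set of trajectories on $(0,\infty)$ with $Y(0)=Y_0$, finite cost, and $z$ of type $\alpha$. We set $m_\alpha=\inf_{\mathcal K_\alpha}I$.

A time $a$ is *quiet* for a trajectory if

$$Y(a)\in H^2_N,\qquad \|E'(Y(a))\|\le\eta,\qquad\int_a^{a+h}D\,ds\le\eta^2h .$$

By weak lower semicontinuity, the quiet times form a closed set. If $a$ is quiet and $z(a)\in U$, then (2.8) and (2.9) give $\|z(a)\|\le2$ and $\nabla\Psi(z(a))=o(1)$. Hence

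$$\|P^\perp Y(a)\|_{H^2}\le Ch,\qquad\operatorname{dist}(z(a),\mathcal C)=o(1),\qquad E(Y(a))=-\tfrac14+o(1).\tag{3.2}$$

By (2.1), the initial state $Y_0$ also satisfies (3.2).

**Lemma 3.2.** *Let $Y(a)$ satisfy* (3.2), *and let $\Gamma$ be a path of length $l$ in $\mathcal C$ starting at $r(z(a))$.*

1. *If $\Gamma$ ends at $z_0$, there is a trajectory from $Y(a)$ that reaches zero in finite time, with cost at most $g_1^{-1}+o(1)+C\eta^2l$. Its projection follows $\Gamma$ within distance $o(1)$, and then the segment from $z_0$ to $0$.*
2. *If $\Gamma$ ends at $r(z(a'))$, where $a'$ is quiet and $z(a')\in U$, there is a trajectory from $Y(a)$ to $Y(a'+h)$ with cost at most $o(1)+C\eta^2l$. Its projection follows $\Gamma$ within distance $o(1)$.*

*Proof.* Let $\zeta$ go linearly from $z(a)$ to $r(z(a))$ in unit time, and then along $\Gamma$ with speed $\eta^2$. We continue $\zeta$ as described below and lift the whole path by Lemma 2.4. Since $\nabla\Psi=0$ on $\mathcal C$, (2.7) shows that the cost per unit time along $\Gamma$ is at most $C\eta^4$. So these two parts cost $o(1)+C\eta^2l$. The lift starts within $Ch$ of $Y(a)$ in $L^\infty$, and Lemma 2.3 removes this mismatch at an additional cost $Ch$.

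In case 1, continue linearly to $(1-\eta)z_0$ in unit time. Then follow $\dot\zeta=\nabla\Psi(\zeta)$ until $\eta z_0$, and go linearly to $0$ in unit time. The middle part lasts $O(|\log\eta|)$. On it, by (2.10),

$$\int|\dot\zeta+\nabla\Psi(\zeta)|_*^2\,ds=\frac4{g_1}\int(\nabla\Psi(\zeta),\dot\zeta)\,ds\le\frac1{g_1}.$$

All other contributions are $o(1)$. At the end the state is $O(h)$, and Lemma 2.3 brings it to zero at cost $Ch$.

In case 2, continue linearly to $z(a')$ in unit time. The state is then within $Ch$ of $Y(a')$ in $L^\infty$. Apply Lemma 2.3 with the reference trajectory $Y|_{[a',a'+h]}$. As $a'$ is quiet, this reference trajectory moves by at most $\eta h$ in $L^2$. By (2.6), (2.7), and (2.9), the junction costs at most $Ch$. ∎

In particular, $\mathcal K_\alpha$ is nonempty and $m_\alpha\le C(1+|\alpha|)$. The next lemma is the core of the proof. Its smallness requirement on $\eta$ does not depend on $\alpha$.

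**Lemma 3.3.** *Let $(Y,v)\in\mathcal K_\alpha$ satisfy $I\le m_\alpha+\eta$, and let $s_1$ be the first time at which $\|z\|=\rho$. If $\eta$ is small, then:*

*(a) $\|z(s)\|<2$ and $\int_s^{s+h}D\le C$ for all $s\ge0$.*

*(b) One can take $s_*=s_1$. In particular, $z|_{[0,s_1]}$ determines $\alpha$.*

*(c) If $\|z(s^\circ)\|<\rho$, every continuous path that is sufficiently close to $z$, uniformly on $[0,s^\circ]$, is of type $\alpha$.*

*Proof.* Let $s_*$ be as in the definition of the type. Let $\mathcal T$ consist of $0$ and the quiet times in $[0,s_*]$, and put $a_*=\max\mathcal T$. If $a'\le s_*$ is quiet, then $z$ stays near $\mathcal C$ on $[a',a'+h]$. Hence $a'+h<s_*$.

Suppose that $(a,a')\subset(0,s_*)$ contains no quiet time, and that $\int_a^{a'}D\le R$. At almost every $s\in(a,a'-h)$, either $D(s)$ or the mean of $D$ over $(s,s+h)$ exceeds $\eta^2$. Chebyshev's inequality gives $a'-a\le2\eta^{-2}R+h$, and therefore

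$$\int_a^{a'}\|\dot z\|\,ds\le2\eta^{-1}(R+1).$$

By (3.1), $r\circ z|_{[a,a']}$ is homotopic to a path whose length $l$ satisfies

$$\eta^2l\le C\eta(R+1).\tag{3.3}$$

We proceed in four steps.

*Step I - $\operatorname{dist}(z,\mathcal C)=o(1)$ on $[0,a_*]$.* On $\mathcal T$ this is (3.2). Let $(a,a')$ be a component of $[0,a_*]\setminus\mathcal T$, and let $R=\int_a^{a'}D$. By (2.6) and (3.2),

$$\int_a^{a'}\|v\|^2ds=R+o(1).$$

Replace the part of the trajectory on $[a,a'+h]$ by the one from Lemma 3.2(2), using the path in (3.3). Shift the remainder in time. The new trajectory belongs to $\mathcal K_\alpha$, so its cost is at least $I-\eta$. This gives $R\le o(1)+C\eta(R+1)$, that is, $R=o(1)$.

By (2.9), $\|\nabla\Psi_h(z)\|\le2\|E'(Y)\|$. Thus $\Psi_h(z)$ varies by at most $R$ on $[a,a']$. The claim follows from (2.8).

*Step II - The remaining part has almost minimal control energy.* Let $R=\int_{a_*}^\infty D$. By Lemma 2.2 we have $Y\in\mathcal Y$, so $E(Y(s))\to0$. Then (2.6) gives

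$$\int_{a_*}^\infty\|v\|^2ds=R+\tfrac12+o(1).$$

The interval $(a_*,s_*)$ contains no quiet time. Hence Lemma 3.2(1) and (3.3) provide a continuation after $a_*$ that stays in $\mathcal K_\alpha$ and costs at most $g_1^{-1}+o(1)+C\eta(R+1)$. Comparing costs, we obtain first $R\le C$ and then

$$\int_{a_*}^\infty D\,ds\le C,\qquad\int_{a_*}^\infty\|v\|^2ds\le g_1^{-1}+o(1).\tag{3.4}$$

*Step III - The exit takes place along the axis $\mathbb Rz_0$.* Put

$$p=\dot z+\nabla\Psi_h(z),\qquad d=\dot z-\nabla\Psi_h(z).$$

By (2.9), $\|p-P(v\chi_\omega)\|\le Ch\|E'(Y)\|$. Thus (2.10) and (3.4) give $\int_{a_*}^\infty|p|_*^2\le g_1^{-1}+o(1)$. On the other hand,

$$\int_{a_*}^\infty\|p\|^2ds=\int_{a_*}^\infty\|d\|^2ds-4\Psi_h(z(a_*))=\int_{a_*}^\infty\|d\|^2ds+1+o(1).\tag{3.5}$$

Using (2.10) again, we deduce

$$\int_{a_*}^\infty\big(\|d\|^2+\|\Pi p\|^2\big)ds=o(1).\tag{3.6}$$

Since $\frac d{ds}\Psi_h(z)=\|\nabla\Psi_h\|^2+(\nabla\Psi_h,d)\ge-\frac14\|d\|^2$, it follows that

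$$\Psi_h(z(s'))\ge\Psi_h(z(s))-o(1)\qquad\text{for }a_*\le s\le s'.\tag{3.7}$$

By Step I, $a_*<s_1\le s_*$. Consider any sequence of such trajectories with $\eta\to0$, and extract a subsequence along which $z(s_1)$ converges. By (3.6) and Gronwall's lemma, $z(s_1+\cdot)$ approaches a solution of $\dot\xi=\nabla\Psi(\xi)$, uniformly on bounded subsets of $[a_*-s_1,\infty)$.

We have $\|\xi(0)\|=\rho$, so the choice of $\rho$ gives $\xi(s)\to0$ as $s\to\infty$. Moreover, $2\Pi\dot z=\Pi p+\Pi d$ tends to zero in $L^2$. Hence $\Pi\xi$ is constant on $[0,\infty)$, and so it vanishes. Therefore

$$\xi=\pm\tau z_0,\qquad\text{where }\dot\tau=\tau^3-\tau,\quad\tau(0)=\rho .$$

The function $\tau$ decreases from $\tau(-\infty)=1$ to $\tau(\infty)=0$. As $\xi$ never meets $\mathcal C$, we also get $s_1-a_*\to\infty$. We have shown that for each fixed $S$, and for a suitable sign,

$$\sup_{|s|\le S}\|z(s_1+s)\mp\tau(s)z_0\|=o(1).\tag{3.8}$$

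*Step IV - Conclusion.* On $[a_*,s_1-S]$, relations (3.7) and (3.8) give $\Psi_h(z)\le\Psi(\tau(-S)z_0)+o(1)$. For large $S$ this bound is arbitrarily close to $-\frac14$. Together with Step I and (3.8), this shows that

$$\|z\|<2\quad\text{and}\quad\operatorname{dist}(z/\|z\|,\mathcal C)=o(1)\qquad\text{on }[0,s_1+1].$$

Similarly, $\Psi_h(z)>-\rho^2/8$ after $s_1+S$ if $S$ is large. On the sphere of radius $\rho$, however, $\Psi_h\le-\rho^2/4+o(1)$. With (3.8) we infer that $\|z\|<\rho$ on $[s_1+1,\infty)$.

Consequently $s_*\in[s_1,s_1+1)$. Since $z(s_*)\in\rho B$, the limit in (3.8) is $+\tau z_0$. Thus $z/\|z\|$ lies in the interior of $B$ on $[s_1-1,s_1+1]$. This proves (b).

For (c) we may suppose that $s_1<s^\circ\le s_1+1$. A path close to $z$ first reaches norm $\rho$ at a time in $(s_1-1,s^\circ)$. Until then it lies in $U$, and at that time it lies in $\rho B$. Uniformly close loops in $\mathcal C$ are homotopic, so it is of type $\alpha$.

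It remains to bound $\int_s^{s+h}D$. Let $a'$ be the first quiet time in $[s,s+h]\cap[0,s_*]$, if there is one. The integral over $[a',s+h]$ is at most $\eta^2h$. The rest of the interval lies, up to its endpoints, in one of the components of Step I or in $(a_*,\infty)$. Hence (a) follows from Step I and (3.4). ∎

We now remove the truncation and verify the control constraint.

**Lemma 3.4.** *Let $h\le S\le\infty$. Let $(Y,v)$ be a trajectory on $(0,S)$, starting from $Y_0$, that has finite cost and satisfies the bounds of Lemma 3.3(a). Assume that it minimizes $I$ among the trajectories from $Y_0$ whose controls are close to $v$ in $L^2$. Then there is $\varphi\in\mathcal Y(0,S)$, with $\varphi(S)=0$ if $S<\infty$, such that*

$$-\dot\varphi+E''(Y)\varphi=\kappa Y\chi_{\omega_s},\qquad v=-\varphi|_\omega .\tag{3.9}$$

*For small $\eta$, the corresponding pair $(y,u)$ satisfies $\|y\|_\infty\le(M-\frac12)\varepsilon$ and $\|u\|_\infty\le C\varepsilon^2\le\gamma/2$. It is a local solution of* (P) *if $S=\infty$, and of* $(\mathrm P_{S/h})$ *otherwise.*

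*Proof.* Equation (2.5) defines a $C^2$ constraint from $\mathcal Y(0,S)\times L^2$ into $L^2$. We check that its linearization, together with the initial value, is onto.

Split a given right-hand side into pieces supported in consecutive intervals of length $h$. Drive the response to each piece to zero during the following interval, and treat the initial value in the same way. The estimates are uniform and the supports overlap boundedly, so the sum lies in $\mathcal Y\times L^2$. The multiplier rule and parabolic regularity now give (3.9).

Each interval of length $h$ contains a time at which $\|E'(Y)\|\le Ch^{-1/2}$. On such an interval, $Y$ oscillates by at most $Ch^{1/2}$ in $L^2$. With (2.6) and (2.9) we get

$$\|P^\perp Y(s)\|\le Ch^{1/2},\qquad\int_s^{s+h}\|v\|^2\le C,\qquad\int_s^{s+h}\|Y\|_\infty^2\le Ch .$$

Apply (2.3) backward in the time $t$, with $\mathcal O=\omega$. By (2.7),

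$$\|\varphi(s)\|^2\le C\int_s^{s+h}\big(h^{-1}\|v\|^2+h\|\kappa Y\chi_{\omega_s}\|^2\big)\le Ch^{-1}.$$

If $S<\infty$, the same bound on $[S-h,S]$ follows from $\varphi(S)=0$.

In the time $t$, the function $w=P^\perp Y$ satisfies

$$\partial_tw-\Delta w+w=(1-V)w+hP^\perp(v\chi_\omega-N(Y)).$$

The right-hand side is $O(h^{1/2})$ in $L^\infty(L^2)$. So (2.4) gives $\|w\|_\infty\le Ch^{1/2}$, and hence $|Y|\le M-\frac12$. Applying (2.4) and (2.7) to (3.9) now gives $\|\varphi\|_\infty\le Ch^{-1/2}$. Thus $\|u\|_\infty\le C\varepsilon^2$, and $(y,u)$ is feasible.

By Lemma 2.1, the states of all nearby feasible pairs are bounded by $M\varepsilon$. After rescaling, these pairs are trajectories of (2.5). This proves local optimality. ∎

*Proof of Theorem 3.1.* Take a minimizing sequence in $\mathcal K_\alpha$. Lemma 2.2 bounds it in $\mathcal Y\times L^2$. Since $\|z\|\ge\rho$ on $[0,s_*]$, it also gives

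$$s_*\le C_*(1+I).\tag{3.10}$$

Along a subsequence, the times $s_*$ converge, the pairs converge weakly, and the states converge in $C([0,S];L^2(\Omega))$ for every finite $S$. The sets $U$ and $B$ are closed, so the limit is of type $\alpha$. It therefore minimizes $I$ on $\mathcal K_\alpha$.

By Lemma 3.3(c), every trajectory from $Y_0$ with finite cost and a nearby control lies in $\mathcal K_\alpha$. Thus Lemma 3.4 gives a local solution $(y_\alpha,u_\alpha)$ of (P). By Lemma 3.3(b), different classes give different solutions.

The upper bound on the cost was noted after Lemma 3.2. For the lower bound, (2.6) and (3.2) give $m_\alpha\ge\int_0^\infty D+\frac14$. By (3.10), the length of $z|_{[0,s_*]}$ is then at most $(s_*m_\alpha)^{1/2}\le C_*m_\alpha$. Now (3.1) gives $1+|\alpha|\le C_*m_\alpha$. ∎

## 4. Second-order optimality conditions

The control constraint is inactive at the solutions of Theorem 3.1. Let $\varphi_\alpha$ be the adjoint state in the original variables. The sufficient condition of [7, Theorem 4.2] then reads

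$$\int_Q\big[\chi_{\omega_s}-\partial_y^2f(x,y_\alpha)\varphi_\alpha\big]\xi^2\,dx\,dt+\nu\int_0^\infty\|w\|^2dt>0.\tag{4.1}$$

It is required for all nonzero $(\xi,w)\in\mathcal Y\times L^2(0,\infty;L^2(\omega))$ satisfying $\partial_t\xi-\Delta\xi+\partial_yf(x,y_\alpha)\xi=w\chi_\omega$ and $\xi(0)=0$.

**Theorem 4.1.** *In Theorem 3.1, fix $\varepsilon$ and all data except $y_0$. For $y_0$ in a residual subset of the $H^2_N$ ball in* (2.1), *condition* (4.1) *holds for every $\alpha$.*

*Proof.* Define $\mathcal F:\mathcal Y^2\times H^2_N\to L^2(Q)^2\times H^1(\Omega)$ by

$$\mathcal F(Y,\varphi;Y_0)=\big(\dot Y+E'(Y)+\varphi\chi_\omega,\ -\dot\varphi+E''(Y)\varphi-\kappa Y\chi_{\omega_s},\ Y(0)-Y_0\big).$$

This map is $C^1$, because $\mathcal Y\subset L^2(Q)\cap L^6(Q)$.

*Step I - $\partial_{(Y,\varphi)}\mathcal F$ is Fredholm of index zero.* At $(0,0)$, this operator defines the optimality system of a linear-quadratic problem. That problem is coercive by the proof of Lemma 2.2, and its constraint is onto by the proof of Lemma 3.4. Hence the operator is an isomorphism.

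At any other point the operator differs from this one by multiplications by $N'(Y)-N'(0)$ and $N''(Y)\varphi$. These functions lie in $L^4(Q)$. Approximating them by bounded functions with bounded support shows that the multiplications are compact from $\mathcal Y$ to $L^2(Q)$.

*Step II - Zero is a regular value of $\mathcal F$.* By Step I, the range of the full derivative at a zero is closed. Let $(a_1,a_2,a_3)$ annihilate it. Varying $Y_0$ gives $a_3=0$.

The variations of $Y$ and $\varphi$ have arbitrary values at $s=0$. Consequently $a=(a_1,a_2)$, extended by zero to $s<0$, solves on $\mathbb R$ the system

$$-\dot a_1+E''(Y)a_1=(\kappa\chi_{\omega_s}-N''(Y)\varphi)a_2,\qquad\dot a_2+E''(Y)a_2=-a_1\chi_\omega .$$

By (2.4), $\varphi$ is bounded. Hence $a\in\mathcal Y(\mathbb R)^2$ and $\|\dot a-\mathcal Sa\|\le K\|a\|$ for some $K$, where $\mathcal S=h^{-1}\operatorname{diag}(L,-L)$ is self-adjoint.

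This forces $a=0$, as in [1]. We include the argument. Fix $S>0$ and put $\phi(s)=\frac\lambda2(s-S)^2$. For compactly supported $\beta$ and $\tilde\beta=e^\phi\beta$,

$$\int e^{2\phi}\|\dot\beta-\mathcal S\beta\|^2ds\ge-2\int\big(\dot{\tilde\beta},(\mathcal S+\dot\phi)\tilde\beta\big)ds=\lambda\int e^{2\phi}\|\beta\|^2ds .$$

Take $\beta=\chi a$, where $\chi$ is smooth, equals $1$ for $s\le S-1$, and vanishes for $s\ge S$. For large $\lambda$ we obtain

$$(\lambda-2K^2)\,e^{\lambda}\int_{-\infty}^{S-1}\|a\|^2ds\le2e^\lambda\int\dot\chi^2\|a\|^2ds .$$

Letting $\lambda\to\infty$ and then $S\to\infty$ gives $a=0$.

*Step III - Conclusion.* The zero set of $\mathcal F$ is a separable $C^1$ manifold. Its projection onto the parameter $Y_0$ is Fredholm of index zero. By the Sard–Smale theorem [19], the regular values of this projection are residual. For these values, $\partial_{(Y,\varphi)}\mathcal F$ is injective at every zero.

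At a minimizer from Theorem 3.1, the second-order necessary condition states that the form

$$\int_0^\infty\big(\|w\|^2+\kappa\|\xi\|^2_{L^2(\omega_s)}-(N''(Y)\varphi\,\xi,\xi)\big)ds$$

is nonnegative on the kernel of the linearized constraint. If it vanishes at $(\xi,w)$, then this pair minimizes it there. The multiplier rule gives $\psi\in\mathcal Y$ with $w=-\psi|_\omega$ and $(\xi,\psi)\in\ker\partial_{(Y,\varphi)}\mathcal F$. Hence $(\xi,w)=0$. Undoing the scaling gives (4.1). ∎

## 5. Local solutions of finite horizon problems

A horizon proportional to $1+|\alpha|$ suffices to accommodate the class $\alpha$.

**Theorem 5.1.** *Under the hypotheses of Theorem 3.1, there is $C_*$ such that* $(\mathrm P_T)$ *has pairwise distinct local solutions, one for each $\alpha$ with $C_*(1+|\alpha|)\le T$.*

*Proof.* Put $S=hT$, and let $\delta>0$ be small, depending only on the data. By (3.10), the restriction to $(0,S)$ of the minimizer in $\mathcal K_\alpha$ is of type $\alpha$. As in Section 3, $I$ attains its minimum over the trajectories of type $\alpha$ on $(0,S)$ that start from $Y_0$. Let $(Y,v)$ be a minimizer. Its cost is at most $m_\alpha\le C(1+|\alpha|)$.

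Suppose that $T/(1+|\alpha|)$ is large. Then (3.10) gives $s_*\le S/2$. Moreover, Lemma 2.2 gives $s^\circ\in(S/2,S-h)$ with $\|Y(s^\circ)\|_{H^1}\le\delta<\rho$.

Keep the trajectory until $s^\circ$, steer it to zero by Lemma 2.3, and extend it by zero. The new part costs at most $C_*\delta^2\le\eta$. The resulting trajectory satisfies the hypotheses of Lemma 3.3. Hence conclusions (a)–(c) of that lemma hold for $(Y,v)$ on $[0,s^\circ]$.

By minimality, the cost of $(Y,v)$ on $(s^\circ,S)$ is at most $C_*\delta^2$. Lemma 2.2 then gives $\|Y\|_{\mathcal Y(s^\circ,S)}\le C_*\delta$. For small $\delta$, the bounds in (a) therefore hold on all of $(0,S)$. By (c), Lemma 3.4 applies. By (b), different classes give different solutions. ∎

## 6. Verification of the assumptions

### 6.1. Case I: the Allen–Cahn equation in a disc

Let $\Omega$ be the unit disc, with polar angle $\vartheta$, and let $\mu$ be its first positive Neumann eigenvalue. The eigenspace is spanned by $J_1(\sqrt\mu|x|)\cos\vartheta$ and $J_1(\sqrt\mu|x|)\sin\vartheta$, where $J_1$ is the Bessel function.

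**Corollary 6.1.** *Let $f(y)=y^3-(\mu+\varepsilon^2)y$, and suppose that*

$$\int_\omega J_1(\sqrt\mu|x|)^2e^{2i\vartheta}dx\ne0 .\tag{6.1}$$

*There is $\eta>0$ such that, if $0<\varepsilon\le\eta$ and* (2.2) *holds, then for all $y_0$ in a nonempty open subset of $H^2_N$:*

- (P) *has a sequence of local solutions whose costs tend to infinity;*
- $(\mathrm P_T)$ *has at least $cT$ local solutions for large $T$, with $c>0$.*

*For $y_0$ in a residual subset of this set, all members of the sequence satisfy* (4.1).

*Proof.* Take $V=-\mu$. By rotation invariance, $\int z^4$ is constant on the circle $\mathbb S$. So (A1) holds with $\mathcal C=\mathbb S$ for a suitable constant $b$. Multiplying $y$, $u$, and $K_{ad}$ by $\sqrt b$ turns the cubic coefficient into $1$.

The formula $2\cos^2(\vartheta-\vartheta_0)=1+\cos2(\vartheta-\vartheta_0)$ shows that (A2) is equivalent to (6.1). Now apply Theorems 3.1, 4.1, and 5.1 with $\pi_1(\mathcal C,z_0)=\mathbb Z$. ∎

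Condition (6.1) holds if $\omega$ is a small disc away from the center, or the complement of its closure. In the latter case, with $\omega_s=\Omega$, the stabilizability and detectability inequalities (2.1), (2.2) of [7] hold with large multiples of the restriction operators. These inequalities therefore do not exclude the phenomenon.

### 6.2. Case II: simply connected planar domains

**Corollary 6.2.** *Let $\Omega\subset\mathbb R^2$ be smooth, bounded, and simply connected. Let $\omega$ have sufficiently small diameter. There are $V,b\in C(\bar\Omega)$ satisfying* (A1), (A2), *and $\eta>0$, such that for all $\eta$-admissible data and some $c>0$:*

- (P) *has at least $e^{cR}$ local solutions with $J\le R$, for all large $R$;*
- $(\mathrm P_T)$ *has at least $e^{cT}$ local solutions, for all large $T$.*

*Proof.* Map $\bar\Omega$ by a conformal diffeomorphism onto the hemisphere $\{p\in\mathbb R^3:|p|=1,\ p_3\ge0\}$. Let $j>0$ be the Jacobian of this map, and put $V=-6j$.

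By conformal invariance, $X$ corresponds to the spherical harmonics of degree two that are even in $p_3$. These are spanned by the components of

$$\big(3p_3^2-1,\ (p_1+ip_2)^2\big)\in\mathbb R\times\mathbb C .$$

This vector never vanishes, and its values meet every line through the origin. Thus no point evaluation vanishes on $X$, and every linear functional on $X$ is a multiple of a point evaluation.

If $\omega$ has small diameter, the form $|\omega|^{-1}\int_\omega z^2$ is close to a nonzero form of rank one. Its largest eigenvalue is therefore simple. Let $z_0$ be a corresponding unit eigenvector, and complete it to an orthonormal basis $z_0,z_1,z_2$ of $X$.

The quartic forms $z\mapsto\int bz^4$, with $0<b\in C(\bar\Omega)$, form a convex cone. Its closure contains $(z,a)^4$ for every $a\in X$. These fourth powers span all quartic forms. Hence $\int_{\mathbb S}(z,a)^4da$, which is a multiple of $\|z\|^4$, is an interior point of the closure, and so of the cone. We can therefore choose $b$ and $\delta>0$ with

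$$\int_\Omega bz^4dx=\|z\|^4+\delta(z,z_1)^2(z,z_2)^2 .$$

Then $\mathcal C$ consists of two great circles through $z_0$, and (A1), (A2) hold. The words of length $k$ in these two loops give $2^k$ different classes with $|\alpha|\le2\pi k$. Theorems 3.1 and 5.1 conclude the proof. ∎

## 7. Stabilization of a nonsymmetric steady state

In this section we drop the assumptions of Section 2. Let $\Omega$ be invariant under the rotations about a point if $n=2$, or about an axis if $n=3$. Let $F(w)=w(w-\xi_1)(w-\xi_2)$ be any Schlögl nonlinearity.

Let $e$ be a solution of $-\Delta e+F(e)=0$ that is not rotation invariant. We assume that the closed curve $\mathcal O$ of its rotations is isolated, in $L^2(\Omega)$, among the steady states. The stabilization of $e$ is problem (P) with $f(x,y)=F(e+y)-F(e)$. We take $y_0=0$, fix $2\le p<\infty$, and consider targets in

$$\mathcal D=L^2(0,\infty;L^2(\omega_s))\cap L^p(0,\infty;L^2(\omega_s)).$$

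**Theorem 7.1.** *There is $\gamma_1>0$ such that the following holds whenever $K_{ad}$ lies in the $L^2(\omega)$ ball of radius $\gamma_1$ about zero.*

1. *The set $\mathcal A_{ad}$ is a disjoint union of nonempty relatively open sets $\mathcal A_k$, $k\in\mathbb Z$.*
2. *For every $\nu>0$ and all $y_d$ in a dense $G_\delta$ subset of $\mathcal D$, the functional $J$ attains its minimum on each $\mathcal A_k$. In particular,* (P) *has infinitely many local solutions.*

*Proof.* Write $w=e+y$, and let $E$ now denote the energy with gradient $-\Delta w+F(w)$. Parametrize $\mathcal O$ bijectively by $\mathbb R/2\pi\mathbb Z$, with $e$ at angle $0$. Let $e^*$ be the point at angle $\pi$. By (2.3),

$$d_0=\|e^*-e\|_{L^2(\omega_s)}>0.$$

Choose $\delta\le d_0/4$ so small that the closed $\delta$-neighborhood of $\mathcal O$ contains no other steady state. We also require that the nearest point projection onto $\mathcal O$ be uniformly continuous there.

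*Step I - Feasible states stay within $\delta$ of $\mathcal O$.* The set $\{\|E'\|\le1\}$ is bounded in $H^2(\Omega)$. By compactness, $\|E'\|\ge k_0>0$ on the shell $\delta/2\le\operatorname{dist}(w,\mathcal O)\le\delta$.

The critical values of $E$ form a compact null set, by Lyapunov–Schmidt reduction and Sard's theorem. Choose regular values $E_-<E(e)<E_+$ with $E_+-E_-<k_0\delta/6$. For small $\gamma_1$ we have $\|E'\|\ge2\gamma_1$ on the shell and wherever $E$ is close to $E_\pm$. At such points,

$$\frac d{dt}E(w)\le-\frac12\|E'(w)\|^2\le-\frac13\|E'(w)\|\,\|\partial_tw\| .$$

Thus $E(w)$ cannot cross $E_\pm$ upward. For a feasible pair, it starts at $E(e)$ and tends to $E(e)$. So it remains in $[E_-,E_+]$. Crossing the shell would lower it by at least $k_0\delta/6$, which is impossible.

*Step II - The sets $\mathcal A_k$.* The angle of the projection of $w(t)$ has a continuous lift $\vartheta(t)$ with $\vartheta(0)=0$. It tends to $2\pi k$ for some $k\in\mathbb Z$, and this defines $\mathcal A_k$. Each $\mathcal A_k$ is relatively open by Lemma 2.1.

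The proof of Lemma 2.3, with $F$ truncated, joins nearby points of $\mathcal O$ in unit time. The control and the deviation of the state are arbitrarily small in $L^\infty$. Concatenating such steps shows that every $\mathcal A_k$ is nonempty.

*Step III - Existence of minimizers.* Let $J_0$ be the cost with zero target, and put

$$H_k(y_d)=\sup_{\mathcal A_k}\Big[\int_0^\infty(y,y_d)_{L^2(\omega_s)}dt-J_0(y,u)\Big].$$

This is a continuous convex function on the reflexive space $\mathcal D$. Such a function is Fréchet differentiable on a dense $G_\delta$ set [2]. Take $y_d$ in the intersection of these sets over $k$.

Let $(y_j,u_j)$ be a minimizing sequence for $J$ in $\mathcal A_k$. The restriction of $y_j$ to $\omega_s$ is an $\epsilon_j$-subgradient of $H_k$ at $y_d$, with $\epsilon_j\to0$. By Fréchet differentiability, these restrictions converge in the norm of $\mathcal D^*$.

By Step I and (2.4), the states $y_j$ are uniformly bounded. Along a subsequence, $u_j\rightharpoonup u$ and $y_j\to y$ in $C([0,T];L^2(\Omega))$ for every $T$. The limit satisfies $J(y,u)\le\inf_{\mathcal A_k}J$, and it is feasible by (2.3). It remains to show that it lies in $\mathcal A_k$.

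The energy identity and Step I bound $\int_t^{t+1}\|\partial_ty_j\|^2$, uniformly in $j$ and $t$. Hence there is $\tau>0$ such that $\vartheta_j(t)\in\pi+2\pi\mathbb Z$ implies

$$\int_t^{t+\tau}(y_j,e^*-e)_{L^2(\omega_s)}\,dt'\ge\tau d_0^2/2 .$$

By the convergence in $\mathcal D^*$, the left-hand side converges, uniformly in $t$, to the same integral for $y$. That integral tends to zero as $t\to\infty$.

Therefore, for large $T$ and $j$, the lifts $\vartheta_j$ avoid $\pi+2\pi\mathbb Z$ on $[T,\infty)$. This gives $|\vartheta_j(T)-2\pi k|<\pi$. Letting $j\to\infty$ and then $T\to\infty$, we conclude that $(y,u)\in\mathcal A_k$. ∎
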